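\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of consistency for variance function estimation\\ from paired measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Mandel, Askenazi, Zhang and Marto that a variance function and a mixing distribution are consistently estimated from paired normal measurements by maximum likelihood. The original argument rests on the consistency theorem of Kiefer and Wolfowitz and the identifiability theorem of Bruni and Koch. We use neither. The law of large numbers and the inequality between the arithmetic and geometric means determine the limit of the fitted densities, and one moment generating function recovers the joint distribution of the mean and the variance. A small change in the proof removes the bounds on the fitted variance. This yields consistency, with unrestricted variance parameters, for the three models that were fitted to iTRAQ data.
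\end{abstract}

\section{Introduction}\label{sec:intro}

In quantitative mass spectrometry, the precision of a measurement varies with the amount of the peptide being measured. A control experiment with iTRAQ labeling supplies two measurements on each of several thousand peptides, from which the variance is to be estimated as a function of the mean. Every pair brings its own unknown mean, and maximizing the likelihood over all of these can give an inconsistent estimator [Neyman and Scott (1948)]. Mandel et al.\ (2013) therefore treat the means as a sample from an unknown distribution. Their Theorem~1 states that the maximum likelihood estimator (MLE) in the resulting mixture model is consistent.

Our aim is to prove this theorem by elementary means. Mandel et al.\ verify the five assumptions of Kiefer and Wolfowitz (1956), and obtain one of them, identifiability, from a theorem of Bruni and Koch (1985) on continuous Gaussian mixtures. Chen (2017) gives streamlined accounts of the Kiefer--Wolfowitz proof and of an alternative due to Pfanzagl (1988). Both bound suprema of the density over neighborhoods that cover the parameter space, and both take identifiability as a hypothesis. The proof below needs no such suprema, and identifiability takes one line.

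The ingredients have been used before. Passing from the likelihood ratio to its square root is the starting point of van de Geer (1993), who continues with entropy conditions and empirical process theory. Extracting a convergent subsequence of estimated mixing distributions and identifying its limit by a Laplace transform is the approach of Jewell (1982) to exponential mixtures. Normal mixtures over both the mean and the variance, with replicates, are studied by Ho (2025), who derives rates for the fitted density from entropy bounds. Closest to our setting is Ritov (2024, Remark~2). He observes that two replicates make such a mixture identifiable and its likelihood bounded, and he states, without a detailed proof, that the fully nonparametric MLE is then consistent. Our contribution is to combine these ideas into a short and complete argument for the variance function model.

Section~\ref{sec:est} describes the model, states the results and explains the role of the second measurement. Section~\ref{sec:disc} contains some remarks on the assumptions. The whole proof of the theorem of Mandel et al.\ is in Appendix~\ref{app:A}; the other two appendices concern extensions.

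\section{Estimation of the variance function}\label{sec:est}

\subsection{The model}

The data are independent pairs $Y_i=(Y_{i1},Y_{i2})$, $i=1,\ldots,N$, with
\[
\mu_i\sim G_0,\qquad Y_{i1},Y_{i2}\mid\mu_i\sim N\bigl(\mu_i,h(\theta_0,\mu_i)\bigr)\quad\text{independently}.
\]
Write
\[
f(y\mid\mu,v)=\frac1{2\pi v}\exp\Bigl\{-\frac{(y_1-\mu)^2+(y_2-\mu)^2}{2v}\Bigr\},
\qquad
L_N(\theta,G)=\prod_{i=1}^N\int f\bigl(Y_i\mid\mu,h(\theta,\mu)\bigr)\,dG(\mu).
\]
Here $\theta$ belongs to a metric space $\Theta$, and $h:\Theta\times[a,b]\to[0,\infty]$ is continuous. We admit the values $0$ and $\infty$, at which $f$ is set to zero, so that boundary points can be included in $\Theta$. The likelihood $L_N$ is maximized over a set $\Gamma$ of pairs $(\theta,G)$ that contains $(\theta_0,G_0)$. The assumptions are:
\begin{enumerate}
\item[(i)] For all $(\theta,G)\in\Gamma$, $G$ is a probability distribution on $[a,b]$.
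\item[(ii)] There are $0<\alpha<\beta<\infty$ such that $\alpha\le h(\theta,\mu)\le\beta$ for all $(\theta,G)\in\Gamma$ and all $\mu$ in the support of $G$.
\item[(iii)] If $\theta\in\Theta$ and $h(\theta,\cdot)=h(\theta_0,\cdot)$ on the support of $G_0$, then $\theta=\theta_0$.
\end{enumerate}

Mandel et al.\ leave the topological conventions to their proof. There the parameter space is completed in the metric of Kiefer and Wolfowitz, which makes it compact, and the mixture density is required to be identifiable and continuous in $(\theta,G)$ on the completion. For point masses $G$, this continuity is the joint continuity of $h$. Their theorem is thus the case of compact $\Theta$ below. Section~\ref{sec:disc} shows that some convention of this kind is necessary.

\subsection{A mixture over the mean and the variance}\label{sec:mix}

Let $(\hat\theta_N,\hat G_N)\in\Gamma$ be any estimator such that, for some fixed $c>0$,
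\begin{equation}\label{eq:mle}
L_N(\hat\theta_N,\hat G_N)\ge c\,L_N(\theta_0,G_0).
\end{equation}
Every MLE satisfies \eqref{eq:mle}, as does every estimator whose likelihood is within a fixed factor of the supremum.

\begin{theorem}\label{th:main}
Assume {\rm(i)--(iii)}. With probability one, $\hat G_N\to G_0$ weakly and $\hat\theta_N$ has no limit point other than $\theta_0$. In particular, if $\Theta$ is compact, then $(\hat\theta_N,\hat G_N)\to(\theta_0,G_0)$ almost surely.
\end{theorem}

The proof, given in Appendix~\ref{app:A}, represents $(\theta,G)$ by the distribution of the point $(\mu,h(\theta,\mu))$ when $\mu\sim G$. For any distribution $Q$ on $[a,b]\times(0,\infty)$, whether or not it is carried by a curve, let
\[
g_Q(y)=\int f(y\mid\mu,v)\,dQ(\mu,v).
\]
By Tonelli's theorem, for all real $s$ and $t$,
\begin{equation}\label{eq:mgf}
\int e^{sy_1+ty_2}g_Q(y)\,dy=\int\exp\Bigl\{(s+t)\mu+\frac{s^2+t^2}{2}\,v\Bigr\}\,dQ(\mu,v).
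\end{equation}
The points $(s+t,(s^2+t^2)/2)$ fill the region $\{(p,q):q\ge p^2/4\}$, so $g_Q$ determines the moment generating function of $Q$ on an open set. Recall that two distributions on $\R^2$ coincide if their moment generating functions are finite and equal on a nonempty open set. (An exponential tilt reduces this to the usual statement for a neighborhood of the origin.) Hence, for any $Q_0$ with compact support,
\begin{equation}\label{eq:id}
g_Q=g_{Q_0}\ \text{almost everywhere}\quad\Longrightarrow\quad Q=Q_0 .
\end{equation}
This is where the second measurement is used. With only one, we would have $t=0$, and the region would shrink to a parabola.

The second measurement also makes it unnecessary to know $\alpha$ and $\beta$ when fitting the model.

\begin{theorem}\label{th:free}
Theorem~\ref{th:main} remains true if {\rm(ii)} is required only of the true pair $(\theta_0,G_0)$.
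\end{theorem}

Appendix~\ref{app:B} gives the changes needed in the proof.

\subsection{An application to the iTRAQ variance functions}

Mandel et al.\ fit three models to their data:
\begin{equation}\label{eq:three}
h(\theta,\mu)=e^{\theta_1+\theta_2\mu},\qquad
h(\theta,\mu)=e^{\theta_1}\mu^{\theta_2}\ \ (a>0),\qquad
h(\theta,\mu)=e^{\theta_1+\theta_2\mu}+e^{\theta_3}.
\end{equation}
For these, compactness of $\Theta$ can be dropped as well; see Appendix~\ref{app:C}.

\begin{corollary}\label{cor}
Let $h$ be one of the functions \eqref{eq:three}, with $\Theta=\R^2$, $\R^2$ or $\R^3$, respectively. Under {\rm(i)} and {\rm(iii)}, $(\hat\theta_N,\hat G_N)\to(\theta_0,G_0)$ almost surely.
\end{corollary}

\section{Discussion}\label{sec:disc}

The form of $h$ enters only in the last step of the proof. Until then, the argument concerns the joint distribution of the mean and the variance, which is estimated consistently whether or not it identifies $\theta$. In particular, $\hat G_N$ is consistent without (iii).

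For a general $h$, convergence of $\hat\theta_N$ needs something beyond (i)--(iii), such as compactness. To see this, take $a=b=0$ and $\Theta=\{0\}\cup\{\theta\in\R:|\theta|\ge1\}$, with $h(0,0)=2$ and $h(\theta,0)=2+1/\theta$ otherwise. Let $\theta_0=0$. Then $h$ is continuous and (i)--(iii) hold. The MLE of the variance is $\sum_i|Y_i|^2/(2N)$ truncated to $[1,3]$, which almost surely differs from $2$. Thus $|\hat\theta_N|\ge1$ for all $N$. Completing this parameter space would add boundary points that violate (iii).

\appendix

\section{Consistency of the MLE}\label{app:A}

Let $Q_N$ be the distribution of $(\mu,h(\hat\theta_N,\mu))$ under $\hat G_N$, and define $Q_0$ likewise from $(\theta_0,G_0)$. These are distributions on the compact rectangle $K=[a,b]\times[\alpha,\beta]$, and $g_0=g_{Q_0}>0$ is the density of $Y_i$. Since $(y_j-\mu)^2\ge y_j^2/2-\mu^2$, there is a constant $C$ such that
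\begin{equation}\label{eq:tail}
f(y\mid\mu,v)\le Ce^{-|y|^2/(4\beta)},\qquad (\mu,v)\in K.
\end{equation}
Let $C_0$ be the separable space of continuous functions on $\R^2$ that vanish at infinity, with the supremum norm.

\medskip\noindent\emph{The law of large numbers.} For bounded continuous $\phi$, put
\[
A_N(\phi)=\frac1N\sum_{i=1}^N\frac{\phi(Y_i)}{\sqrt{g_0(Y_i)}},\qquad
A(\phi)=EA_N(\phi)=\int\phi\sqrt{g_0}.
\]
By \eqref{eq:tail}, $A(1)<\infty$. So, with probability one, $A_N(\psi)\to A(\psi)$ for $\psi=1$ and for all $\psi$ in a countable dense subset of $C_0$. Fix such an outcome for the rest of the proof. Along any subsequence,
\begin{equation}\label{eq:lln}
\phi_N\to\phi\ \text{in }C_0\quad\Longrightarrow\quad A_N(\phi_N)\to A(\phi).
\end{equation}
Indeed, $|A_N(\phi_N)-A_N(\psi)|\le\|\phi_N-\psi\|A_N(1)$, so $\limsup|A_N(\phi_N)-A(\phi)|\le2\|\phi-\psi\|A(1)$ for every $\psi$ in the dense subset.

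\medskip\noindent\emph{Convergence of $\hat G_N$.} As $K$ is compact, every subsequence of $Q_N$ has a further subsequence that converges weakly to a distribution $Q$ on $K$. Along it, $g_{Q_N}\to g_Q$ pointwise. The convergence is uniform, because these functions share the bound \eqref{eq:tail} and a Lipschitz constant ($|\nabla_yf|\le\alpha^{-3/2}$ on $K$). Hence $\sqrt{g_{Q_N}}\to\sqrt{g_Q}$ in $C_0$. Now \eqref{eq:mle}, the arithmetic--geometric mean inequality and \eqref{eq:lln} give
\begin{equation}\label{eq:key}
c^{1/(2N)}\le\prod_{i=1}^N\Bigl\{\frac{g_{Q_N}(Y_i)}{g_0(Y_i)}\Bigr\}^{1/(2N)}
\le A_N\bigl(\sqrt{g_{Q_N}}\bigr)\longrightarrow\int\sqrt{g_Qg_0}
=1-\frac12\int\bigl(\sqrt{g_Q}-\sqrt{g_0}\bigr)^2 .
\end{equation}
The left side tends to $1$, so $g_Q=g_0$ almost everywhere, and $Q=Q_0$ by \eqref{eq:id}. Therefore the whole sequence $Q_N$ converges to $Q_0$. Taking first marginals gives $\hat G_N\to G_0$.

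\medskip\noindent\emph{Convergence of $\hat\theta_N$.} Let $\mu$ be in the support of $G_0$. By continuity of $h(\theta_0,\cdot)$, every open disc centered at $(\mu,h(\theta_0,\mu))$ has positive $Q_0$-probability. For all large $N$ it then has positive $Q_N$-probability, and so meets the graph of $h(\hat\theta_N,\cdot)$. Thus there are points $m_N\in[a,b]$ with
\begin{equation}\label{eq:graph}
m_N\to\mu,\qquad h(\hat\theta_N,m_N)\to h(\theta_0,\mu).
\end{equation}
If $\theta$ is a limit point of $\hat\theta_N$, then \eqref{eq:graph} and the continuity of $h$ give $h(\theta,\mu)=h(\theta_0,\mu)$. This holds throughout the support of $G_0$, so $\theta=\theta_0$ by (iii). In a compact space, a sequence with only one limit point converges to it. This proves Theorem~\ref{th:main}.\qed

\section{Removing the bounds on the variance}\label{app:B}

The $Q_N$ are now distributions on the compact space $K^*=[a,b]\times[0,\infty]$, while $Q_0$ is still carried by $K$. The fitted densities may be unbounded near the diagonal $y_1=y_2$, so we insert a weight and use fourth roots in place of square roots.

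Put $d=|y_1-y_2|$. As in Ritov (2024, Remark~2), the inequality $(y_1-\mu)^2+(y_2-\mu)^2\ge d^2/2$ gives
\begin{equation}\label{eq:diag}
f(y\mid\mu,v)\le(2\pi v)^{-1}e^{-d^2/(4v)}\le d^{-2}.
\end{equation}
Let $w(y)=d^3/(1+|y|^2)$, so that $wf\le d/(1+|y|^2)$. This bound shows that $wf$, as a function on $\R^2\times K^*$, is continuous where $d=0$ and tends to zero uniformly as $|y|\to\infty$. The first inequality in \eqref{eq:diag} shows that it is continuous where $d>0$ and $v\in\{0,\infty\}$. Hence $wf$ is uniformly continuous. The functions $wg_Q=\int wf\,dQ$ are therefore equicontinuous and have a common bound that vanishes at infinity. As before, $Q_N\to Q$ weakly on $K^*$ implies $wg_{Q_N}\to wg_Q$ in $C_0$.

Redefine
\[
A_N(\phi)=\frac1N\sum_{i=1}^N\frac{\phi(Y_i)}{\{w(Y_i)g_0(Y_i)\}^{1/4}},\qquad
A(\phi)=\int\phi\,w^{-1/4}g_0^{3/4}.
\]
Then $A(1)<\infty$, because $x\mapsto|x|^{-3/4}$ is integrable near zero and $g_0$ obeys the bound \eqref{eq:tail}. So \eqref{eq:lln} again holds with probability one. Along a subsequence with $Q_N\to Q$, inequality \eqref{eq:key} becomes
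\[
c^{1/(4N)}\le A_N\bigl((wg_{Q_N})^{1/4}\bigr)\longrightarrow\int g_Q^{1/4}g_0^{3/4}
\le\int\Bigl(\frac14g_Q+\frac34g_0\Bigr)\le1 .
\]
The last two inequalities must be equalities. Hence $g_Q=g_0$ almost everywhere and $Q(0<v<\infty)=\int g_Q=1$, so $Q=Q_0$ by \eqref{eq:id}. The rest of Appendix~\ref{app:A}, including \eqref{eq:graph}, applies unchanged. This proves Theorem~\ref{th:free}.\qed

\section{The three parametric models}\label{app:C}

In each model $h(\theta_0,\cdot)$ is positive, finite and continuous on $[a,b]$, so the true pair satisfies (ii). By Appendix~\ref{app:B}, with probability one $\hat G_N\to G_0$ and \eqref{eq:graph} holds at every support point of $G_0$. It remains to deduce that $\hat\theta_N\to\theta_0$.

In the first model, (iii) requires two support points $s<t$. By \eqref{eq:graph}, there are $s_N\to s$ and $t_N\to t$ with
\[
\hat\theta_{N1}+\hat\theta_{N2}s_N\to\theta_{01}+\theta_{02}s,\qquad
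\hat\theta_{N1}+\hat\theta_{N2}t_N\to\theta_{01}+\theta_{02}t .
\]
Subtracting gives $\hat\theta_{N2}\to\theta_{02}$, and then $\hat\theta_{N1}\to\theta_{01}$. The second model is the same with $\log\mu$ in place of $\mu$.

In the third model, (iii) requires $\theta_{02}\ne0$ and three support points $r<s<t$. Otherwise a small change in $\theta_3$ could be offset on the support by a change in $(\theta_1,\theta_2)$. For $\theta_2\neq0$,
\[
\frac{h(\theta,t)-h(\theta,s)}{h(\theta,s)-h(\theta,r)}=R(\theta_2;r,s,t),
\qquad\text{where}\quad
R(x;r,s,t)=\frac{\int_s^te^{x(u-s)}\,du}{\int_r^se^{x(u-s)}\,du}.
\]
The function $R$ is continuous, and it is strictly increasing in $x$ because its numerator increases and its denominator decreases. Take $r_N,s_N,t_N$ from \eqref{eq:graph}. The three limiting variances are distinct, so $\hat\theta_{N2}\ne0$ for large $N$, and $R(\hat\theta_{N2};r_N,s_N,t_N)\to R(\theta_{02};r,s,t)$. For every $\varepsilon>0$, this limit lies strictly between the limits of $R(\theta_{02}\pm\varepsilon;r_N,s_N,t_N)$. By monotonicity, $\hat\theta_{N2}\to\theta_{02}$. The identity $h(\theta,t)-h(\theta,s)=e^{\theta_1}(e^{\theta_2t}-e^{\theta_2s})$ now gives $\hat\theta_{N1}\to\theta_{01}$, and \eqref{eq:graph} at $t$ gives $\hat\theta_{N3}\to\theta_{03}$. This proves Corollary~\ref{cor}.\qed

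\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}

\item \textsc{Bruni, C.} and \textsc{Koch, G.} (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. \emph{Ann. Probab.} \textbf{13} 1341--1357.

\item \textsc{Chen, J.} (2017). Consistency of the MLE under mixture models. \emph{Statist. Sci.} \textbf{32} 47--63. arXiv:1607.01251.

\item \textsc{Ho, S. C.} (2025). Large-scale estimation under unknown heteroskedasticity. arXiv:2507.02293.

\item \textsc{Jewell, N. P.} (1982). Mixtures of exponential distributions. \emph{Ann. Statist.} \textbf{10} 479--484.

\item \textsc{Kiefer, J.} and \textsc{Wolfowitz, J.} (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} \textbf{27} 887--906.

\item \textsc{Mandel, M., Askenazi, M., Zhang, Y.} and \textsc{Marto, J. A.} (2013). Variance function estimation in quantitative mass spectrometry with application to iTRAQ labeling. \emph{Ann. Appl. Stat.} \textbf{7} 1--24. arXiv:1304.4433.

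\item \textsc{Neyman, J.} and \textsc{Scott, E. L.} (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} \textbf{16} 1--32.

\item \textsc{Pfanzagl, J.} (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. \emph{J. Statist. Plann. Inference} \textbf{19} 137--158.

\item \textsc{Ritov, Y.} (2024). A mixture of a normal distribution with random mean and variance: Examples of inconsistency of maximum likelihood estimates. arXiv:2408.09195.

\item \textsc{van de Geer, S.} (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. \emph{Ann. Statist.} \textbf{21} 14--44.

\end{list}
\end{document}
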